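\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}

\title{An Exponential Lower Bound for Distributed Convex Optimization\\ with Transient Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of an average of smooth, strongly convex functions with condition number $\kappa$. The functions are stored on $B$ nodes, and up to $q$ nodes fail to reply at each iteration. Suppose that deleting any $q$ or fewer nodes moves the minimizer by at most $\Delta$. Gradient descent that ignores the missing nodes converges linearly to within $\sqrt{\kappa}\,\Delta$ of the solution. We show that, when $q$ is a small constant fraction of $B$, no method with polynomially many iterations and replies of polynomial length can improve this worst-case radius by more than a polylogarithmic factor. Once $\kappa$ and the dimension exceed fixed polynomials in $B$, reaching the radius $2\Delta$ with such replies takes $\binom{B}{q}$ iterations, up to factors polynomial in $B$ and $\kappa$. The lower bounds allow randomization, unlimited local computation and advance knowledge of the faults. They assume that the method cannot replicate the data beforehand, and they use local functions that are too large to transmit. An exponential bound also holds when the nodes fail independently of one another, according to a stationary process with heavy-tailed outages. For deterministic gradient methods, we prove in addition that approximately minimizing the objective of any large set of nodes takes exponentially many iterations on high-dimensional ridge regression problems.
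\end{abstract}

\section{Introduction}
\label{sec:intro}

Batch methods such as L-BFGS make good use of a cluster, but each of their iterations has to wait for the slowest node. Berahas, Nocedal and Tak\'a\v{c} \cite{BNT} and Berahas and Tak\'a\v{c} \cite{BT} proposed to continue with whichever nodes reply in time, and to stabilize the quasi-Newton update by using the \emph{overlap} between consecutive sets of replies. Their convergence theory assumes that these sets are independent from one iteration to the next. When the same nodes keep failing, they suggest redistributing the data. Outages do tend to last, however, and moving data is expensive. This raises a basic question. If the data stay in place, and we know only that most nodes reply at each iteration, so that all overlaps are large, what can any method achieve?

The two fault patterns discussed in \cite{BT} are both easy. If each of $B$ nodes fails independently at every iteration with probability at most $1/2$, then repeating a request yields the full gradient after $O(\log B)$ iterations on average. If a fixed set of nodes fails, one minimizes the objective of the others at the usual speed. One might expect every intermediate pattern to allow a similar compromise, in which the method discards the least reliable nodes and waits for the rest. The goal of this paper is to show that this is false, and to determine the cost.

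Since some nodes may never reply, accuracy has to be measured against the effect of losing them. Suppose that at most $q$ nodes are down at each iteration, and that deleting up to $q$ nodes moves the minimizer by at most $\Delta$. This is the redundancy condition of Liu, Gupta and Vaidya \cite{LGV}. Let the local functions be smooth and strongly convex with condition number $\kappa$. A method may be randomized, and a node may reply with any $P$ bits that it can compute from its own data and all earlier replies. We prove the following, where $C$ is an absolute constant.

\begin{enumerate}
\item[$(i)$] Gradient descent reaches the radius $2\sqrt\kappa\,\Delta$ in about $\kappa$ iterations, and an exhaustive method reaches $2\Delta$ in about $\binom Bq B^2\kappa$ iterations, up to logarithms (Theorems \ref{thm:gd} and \ref{thm:cover}).
\item[$(ii)$] The exhaustive search cannot be avoided. If $1\le q\le B-2$ and $\kappa\ge CB^{12}$, every method needs more than $\frac12\binom Bq$ iterations to guarantee even the radius $\sqrt\kappa\,\Delta/(CB^6)$, in dimension polynomial in $B$ and $\log P$ (Theorem \ref{thm:worst}).
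\item[$(iii)$] No adversary is needed. There is a stationary outage process, run independently at each node and independently of the data, that keeps each node down with probability at most $p$ and forces $2^{\Omega(pB)}$ iterations for the radius $\sqrt\kappa\,\Delta/(CB^4)$. Here $pB\ge16$, $\kappa\ge CB^8$, and the dimension is again polynomial in $B$ and $\log P$ (Theorem \ref{thm:random}).
\item[$(iv)$] For $q=\lfloor pB\rfloor$ with any fixed $p\le1/8$, no method with polynomially many iterations and replies of polynomial length guarantees the radius $\sqrt\kappa\,\Delta/\ln^5\kappa$ (Corollary \ref{cor:trade}).
\end{enumerate}
For deterministic methods that exchange exact gradients, we also prove that approximating the minimizer of \emph{any} set of at least $B-q$ nodes takes more than $\frac12\binom Bq$ iterations on ridge regression problems with $\kappa\ge CB^{11}$ and very large dimension (Theorem \ref{thm:ls}).

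These are worst-case statements. The functions in $(ii)$--$(iv)$ are not quadratic, and their descriptions are longer than everything that the method transmits. The latter is unavoidable, since otherwise the nodes could upload their data. We have not optimized the constants or the powers of $B$.

Several earlier works are related. Liu, Gupta and Vaidya \cite{LGV} show that gradient descent converges to the radius $2q\kappa\Delta/(1-q\kappa/B)$ when $q\kappa<B$. Su and Vaidya \cite{SV} propose to minimize some weighted average in which most nodes have substantial weight, and give algorithms for functions of one variable. The bounds in $(ii)$ and $(iii)$ apply to that goal as well. Existing lower bounds for unavailable or slow nodes \cite{Gu,TR,Ty24,Ty26} concern oracle methods for the full objective and are expressed through the delays or speeds of the nodes. Time-varying networks are known to cause polynomial slowdowns \cite{Kov,Met}. Coding schemes \cite{Tan,Kar} store redundant data in advance and so lie outside our model. To our knowledge, no superpolynomial lower bound was known for methods that are free to give up on slow nodes.

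Our proofs borrow several tools. Splitting a chain of variables among machines goes back at least to Arjevani and Shamir \cite{AS}. The information-theoretic step adapts the pointer-chasing argument of Nisan and Wigderson \cite{NW}; see also \cite{Yeh}, and \cite{BEGH} for pointer chasing under random erasures. Error-correcting codes were used to embed discrete paths in continuous problems in \cite{BR}. The new ingredients are fault schedules that obstruct all large sets of nodes at once, and a convex problem that detects which set is being minimized and activates a chain specific to that set.

Section \ref{sec:model} presents the model, two methods and two fault schedules. Section \ref{sec:analysis} contains the upper and lower bounds, and Section \ref{sec:final} closes with open questions.

\section{A Model of Fault-Tolerant Optimization}
\label{sec:model}

Node $i\in\{1,\dots,B\}$ holds a function $F_i:\R^d\to\R$, for example the empirical risk of its part of the training set. For a set $S$ of nodes, let
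\[
F^S(w)=\frac1{|S|}\sum_{i\in S}F_i(w),\qquad w_S=\arg\min_w F^S(w).
\]
We write $F$ and $w^\star$ when $S$ contains all nodes. A \emph{schedule} of length $T$ is a sequence $\J_1,\dots,\J_T$, where $\J_k$ is the set of nodes that reply at iteration $k$. The other nodes are \emph{down}.

We distinguish the number $q$ of nodes that may be down at one iteration from the number $\ell$ of nodes that a solution may disregard. Throughout, $1\le q\le\ell\le B-2$. The introduction describes the case $\ell=q$. A set $S$ is \emph{admissible} if $|S|\ge B-\ell$. More generally, a probability vector $\lambda\in\R^B$ is \emph{admissible} if at least $B-\ell$ of its entries are at least $1/(4B)$, and $w_\lambda$ denotes the minimizer of $\sum_i\lambda_iF_i$. Uniform weights on an admissible set are admissible. The quantity that governs the complexity is
\begin{equation}\label{eq:Q}
Q=\binom Bq\Big/\binom\ell q .
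\end{equation}
The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Specification of the Methods}

In a \emph{method with $P$-bit replies}, every node $i\in\J_k$ sends a string of $P$ bits at iteration $k$. The string is an arbitrary function of $F_i$, of all strings sent at earlier iterations, and of a shared random seed. After iteration $T$ the master computes an output $\hat w$ from the strings and the seed. The method may know the whole schedule and all parameters of the problem class in advance.

Messages from the master need no separate treatment, because they are functions of the earlier replies and the seed. The model includes floating-point implementations of multi-batch L-BFGS, Newton's method, methods with stale gradients, and methods that solve local subproblems. It also lets nodes send samples or summaries of their data.

Our upper bounds use two simple methods, neither of which knows the schedule. The first is multi-batch gradient descent,
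\begin{equation}\label{eq:gd}
w_{k}=w_{k-1}-\tfrac1L\nabla F^{\J_k}(w_{k-1}),
\end{equation}
where $L$ is the Lipschitz constant of the gradients.

The second uses a family $\mathcal C$ of sets of size $B-\ell$ such that every set of $B-q$ nodes contains a member of $\mathcal C$. A uniformly random set of size $B-\ell$ lies in a given set of size $B-q$ with probability $1/Q$. Hence $\lceil QB\rceil$ independent random sets fail to form such a family with probability at most $2^Be^{-B}<1$, and we may take $|\mathcal C|\le 2QB$.

\begin{algorithm}[h]
\caption{Covering method}\label{alg:cover}
\textbf{Input:} $w_0$ (initial iterate), $\mathcal C$ (covering family), $K$ (number of steps).
\begin{algorithmic}[1]
\State For each $S\in\mathcal C$, start a copy of gradient descent on $F^S$ at $w_0$, with step length $1/L$
\While{no copy has taken $K$ steps}
\State Ask each node from which some copy awaits a gradient for one such gradient
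\State Advance every copy that now has the gradients of all its nodes at its current iterate
\EndWhile
\State Return the iterate of a copy that has taken $K$ steps
\end{algorithmic}
\end{algorithm}

\subsection{Fault Generation}
\label{sec:faults}

All our lower bounds rest on one property. A schedule of length $T$ is \emph{$N$-blocking} if, for every admissible set $S$, the iterations $1,\dots,T$ can be divided into at most $N$ intervals, each of which is either a single iteration or an interval throughout which one fixed node of $S$ is down. We call these intervals the \emph{blocks} of $S$. We now construct schedules in which $N$ is polynomial in $B$, although $T$ may be exponential.

\paragraph{Worst-Case Faults}
The first schedule nests outages inside one another.

\begin{lemma}\label{lem:worst}
There is an $8B^4$-blocking schedule of length $T\in(Q/2,Q]$ in which exactly $q$ nodes are down at every iteration.
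\end{lemma}

\begin{proof}
Let $\pi_j=(\ell-j)/(B-j)$ for $0\le j<q$, and let $Q_j=1/(\pi_0\cdots\pi_{j-1})$, so that $Q_0=1$ and $Q_q=Q$. Let $n_j$ be the largest power of two not exceeding $Q_j$. Then $c_j=n_{j+1}/n_j$ is a positive integer, and $c_j\le2/\pi_j\le2B$.

Take an ordered tree of depth $q$ in which every vertex of depth $j$ has $c_j$ children. Going down from the unlabeled root, label each child independently with a uniformly random node among those that do not label its ancestors. The $T=n_q$ leaves, from left to right, are the iterations. The nodes that are down at a leaf are the $q$ labels on its path.

It suffices to treat sets $S$ of size exactly $B-\ell$. Fix one, and call a vertex \emph{free} if no label on its path belongs to $S$. Let $Z_j$ be the number of free vertices of depth $j$. Given the labels down to depth $j$, the variable $Z_{j+1}$ is binomial with parameters $c_jZ_j$ and $\pi_j$. Put $m_j=n_j/Q_j\in(1/2,1]$ and $W_j=Z_j/m_j$, and note that $c_j\pi_j=m_{j+1}/m_j$. Since $e^x\le1+x+x^2$ on $[0,1]$, for $0\le\tau\le1/2$ we have
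\[
\E\big[e^{\tau W_{j+1}}\mid Z_j\big]\le\exp\big(W_jm_{j+1}(e^{\tau/m_{j+1}}-1)\big)\le\exp\big((\tau+2\tau^2)W_j\big).
\]
The numbers $\tau_j=1/(2j+2)$ satisfy $\tau_{j+1}+2\tau_{j+1}^2\le\tau_j$, and $W_0=1$. Hence $\E e^{\tau_jW_j}\le e^{1/2}$ for all $j\le q$. As $\tau_j\ge1/(2B)$ and $Z_j\le W_j$, this gives
\[
\Pr(Z_j>4B^2)\le e^{1/2-2B}.
\]
Because $B2^Be^{1/2-2B}<1$, some labeling has $Z_j\le4B^2$ for all $S$ and all $j$.

For that labeling, take as blocks of $S$ the free leaves, together with the sets of leaves below each non-free child of a free vertex. The label of such a child belongs to $S$ and is down throughout its block. Every block corresponds to a child of a free vertex, so there are at most $q\cdot4B^2\cdot2B\le8B^4$ blocks.
\end{proof}

\paragraph{Independent Nodes}
Fix $p\in(0,1/2)$ with $pB\ge16$, and let $h=\lfloor pB/16\rfloor$. Independently for every node, every type $j\in\{1,\dots,h\}$ and every time $k\in\mathbb Z$,
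\begin{equation}\label{eq:outage}
\text{an outage of length $2^{j+1}$ begins at time $k$ with probability } \frac{p}{h\,2^{j+1}} .
\end{equation}
A node is down while any of its outages is in progress. The nodes are thus independent, identically distributed and stationary, and each is down with probability at most $p$. The lengths of the outages follow a truncated power law of index one. By symmetry, $\nabla F^{\J_k}(w)$ is an unbiased estimator of $\nabla F(w)$ for each fixed $w$, given that $\J_k\neq\emptyset$.

\begin{lemma}\label{lem:random}
Let $\ell=\lfloor B/2\rfloor$ and $T=2^h$. With probability at least $1-4^{-B}$, the schedule of length $T$ generated by \eqref{eq:outage} is $B$-blocking. With probability at least $1-e^{-pB/4}$, at most $2pB$ nodes are down at each of its iterations.
\end{lemma}

\begin{proof}
Fix an admissible $S$. Call a dyadic subinterval of $\{1,\dots,T\}$ of length $2^j\ge2$ \emph{covered} if some node of $S$ begins an outage of type $j$ at one of the $2^j$ times just before the interval. That node is then down throughout the interval. Different intervals are covered independently, and each is uncovered with probability at most
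\[
\Big(1-\frac p{h2^{j+1}}\Big)^{2^jB/2}\le e^{-pB/(4h)}\le e^{-4}.
\]
Starting from $\{1,\dots,T\}$, bisect uncovered intervals until only covered intervals and single iterations remain. If this produces more than $B$ blocks, then at least $B$ intervals were bisected. In that case the dyadic tree has a subtree of $B$ uncovered vertices that contains the root. There are at most $4^B$ subtrees of this size containing the root, by the Catalan bound. Summing over $S$, the probability of failure is at most $2^B4^Be^{-4B}\le4^{-B}$.

By Chernoff's bound, more than $2pB$ nodes are down at a given iteration with probability at most $e^{-pB/3}$. Finally, $Te^{-pB/3}\le e^{-pB/4}$.
\end{proof}

\section{Complexity Analysis}
\label{sec:analysis}

We consider the following class of problems.

\paragraph{Assumptions A}
\begin{enumerate}\itshape
\item Each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
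\item There is a constant $\Delta$ such that $\|w_S-w^\star\|\le\Delta$ for every admissible set $S$.
\end{enumerate}

An error of $\Delta$ cannot be avoided in general. For $q=\ell\le B/2$, let $q$ nodes that never reply hold $\frac12(w-\sigma B/q)^2$, with an unknown sign $\sigma$, and let the others hold $\frac12w^2$. Then $w^\star=\sigma$, and A.2 holds with $\Delta=1$.

\subsection{Upper Bounds}

The two upper bounds follow from standard arguments. We allow rounded replies, so that they hold in the same model as the lower bounds.

\begin{theorem}\label{thm:gd}
Suppose that Assumptions A hold, that at most $q$ nodes are down at each iteration, and that every reply is within $\mu\varepsilon$ of the requested gradient. Then iteration \eqref{eq:gd} satisfies
\[
\|w_k-w^\star\|\le(1-1/\kappa)^{k/2}\|w_0-w^\star\|+\sqrt\kappa\,\Delta+\varepsilon .
\]
\end{theorem}

\begin{proof}
First let $\varepsilon=0$. Write $S=\J_k$, $w=w_{k-1}$ and $g=\nabla F^S(w)$. By A.1,
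\[
g^T(w-w^\star)\ge F^S(w)-F^S(w^\star)+\tfrac\mu2\|w-w^\star\|^2,\qquad \|g\|^2\le2L\big(F^S(w)-F^S(w_S)\big).
\]
Expanding the square and using A.2 gives
\[
\|w_k-w^\star\|^2\le(1-\tfrac1\kappa)\|w-w^\star\|^2+\tfrac2L\big(F^S(w^\star)-F^S(w_S)\big)\le(1-\tfrac1\kappa)\|w-w^\star\|^2+\Delta^2,
\]
and the claim follows by induction. In general, each map $w\mapsto w-\nabla F^S(w)/L$ is $(1-1/\kappa)$-Lipschitz, and rounding perturbs each step by at most $\varepsilon/\kappa$. The rounded iterates therefore stay within $\varepsilon$ of the exact ones.
\end{proof}

\begin{theorem}\label{thm:cover}
Under the hypotheses of Theorem \ref{thm:gd}, let $\varepsilon>0$, and let $K$ be a positive integer with $K\ge\kappa\ln\big((\|w_0-w^\star\|+\Delta)/\varepsilon\big)$. Then Algorithm \ref{alg:cover} stops within $2QB^2K$ iterations. Its output is within $2\varepsilon$ of $w_S$ for some admissible $S$, and hence within $\Delta+2\varepsilon$ of $w^\star$.
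\end{theorem}

\begin{proof}
Each $\J_k$ contains some $S\in\mathcal C$, and the copy for $S$ awaits a gradient from a node of $S$. That node is asked for a gradient, possibly for another copy, and it replies. So every iteration delivers at least one of the at most $|\mathcal C|BK$ gradients that the copies need. The accuracy follows from the contraction property used in the previous proof.
\end{proof}

By A.2, $\|\nabla F_i(w^\star)\|=\|\sum_{j\ne i}\nabla F_j(w^\star)\|\le BL\Delta$. Thus, if $\|w_0-w^\star\|\le\sqrt\kappa\,\Delta$ and $\varepsilon=\Delta/2$, both methods need replies of only $O(d\log(dB\kappa))$ bits. Algorithm \ref{alg:cover} then reaches the radius $2\Delta$ in $O(QB^2\kappa\log(2\kappa))$ iterations.

\subsection{Lower Bounds: Strongly Convex Case}

We first define a discrete problem that cannot be solved under a blocking schedule. We then embed it in a convex problem.

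Fix integers $N\ge B$ and $T,P\ge1$, and let $M=NB$. Choose an integer $A$ with
\begin{equation}\label{eq:A}
A\ge10^4\,4^BM^2(TBP+M\ln A),\qquad \ln A=O\big(B+\log(NTP)\big),
\end{equation}
and write $[A]=\{1,\dots,A\}$. Every admissible set $S$ has a \emph{chain} of tables
\[
\varphi_{S,0},\dots,\varphi_{S,M-1}:[A]\to[A],\qquad \varphi_{S,M}:[A]\to\{-1,1\}.
\]
Table $\varphi_{S,n}$ is known only to node $i(S,n)$, where $i(S,0),i(S,1),\dots$ runs cyclically through $S$. Consecutive tables have different holders, since $|S|\ge2$. The \emph{true path} of $S$ is given by $a_0=1$ and $a_{n+1}=\varphi_{S,n}(a_n)$, and its \emph{end} is the sign $a_{M+1}$.

We draw a uniform sign $\sigma$. We then draw the chains independently and uniformly, each conditioned on having the end $\sigma$. Following any one chain to its end reveals $\sigma$. The next lemma shows that, under a blocking schedule, a method can do little better than guess.

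\begin{lemma}\label{lem:chase}
Under an $N$-blocking schedule of length $T$, no method with $P$-bit replies guesses $\sigma$ with probability greater than $0.51$.
\end{lemma}

\begin{proof}
We may fix the random seed. Consider first a single set $S$. Fix all other chains, and let the chain of $S$ be uniform, without conditioning on its end. Write $\varphi_n=\varphi_{S,n}$ and $i_n=i(S,n)$. Let $X_i$ consist of the tables of this chain held by node $i$, so that $X_1,\dots,X_B$ are independent. Let $\Pi_k$ be the list of replies up to iteration $k$. After iteration $T$, regard all nodes as present and sending empty replies.

Put $k_{-1}=0$, and let $k_n$ be the first iteration after $k_{n-1}$ at which $i_n$ replies. Any $|S|$ consecutive holders include every node of $S$. Hence each block of $S$ contains fewer than $B$ of the iterations $k_n$, and so $k_M>T$.

Let $V_n=(\Pi_{k_n-1},a_1,\dots,a_n)$. Let $\delta_n$ be the expected total variation distance between the law of $a_{n+1}$ given $V_n$ and the uniform law. Given the earlier replies, each reply is a condition on the input of its sender alone. Likewise, given $a_m$, the value of $a_{m+1}$ is a condition on $X_{i_m}$ alone. Fixing $V_n$ therefore restricts $(X_1,\dots,X_B)$ to a product set. In particular, the inputs remain independent, and the conditional law of $X_i$ depends only on the conditions placed on $X_i$. Node $i_0$ is silent before $k_0$, so $\delta_0=0$.

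For $n\ge1$, let $V'$ consist of $V_{n-1}$ and the reply of $i_n$ at iteration $k_{n-1}$, if there is one. Fixing $V'$ also gives a product set. We make two observations.
\begin{itemize}
\item Passing from $V_{n-1}$ to $V'$ places no new condition on $X_{i_{n-1}}$. Hence $a_n$ has the same law given $V'$ as given $V_{n-1}$.
\item Passing from $V'$ to $V_n$ places no new condition on $X_{i_n}$, because $i_n$ is silent strictly between $k_{n-1}$ and $k_n$. Hence the law of $a_{n+1}$ given $V_n$ is the law of $\varphi_n(a)$ given $V'$, evaluated at $a=a_n$.
\end{itemize}
Let $\psi(V',a)\in[0,1]$ be the total variation distance of the latter law from uniform. The two observations give
\[
\delta_n=\E\,\psi(V',a_n)\le\delta_{n-1}+\frac1A\sum_{a\in[A]}\E\,\psi(V',a).
\]
The entries of $\varphi_n$ are independent, so their mutual informations with $V'$, in nats, satisfy
\[
\sum_{a}I(\varphi_n(a);V')\le I(\varphi_n;V')\le H(V')\le TBP+M\ln A.
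\]
By the inequalities of Pinsker and Jensen and by \eqref{eq:A},
\[
\delta_M\le M\sqrt{\frac{TBP+M\ln A}{2A}}\le\frac{2^{-B}}{100}.
\]

Since $k_M>T$, the list $\Pi_T$ is a function of $V_M$. As $a_{M+1}$ is a uniform sign, the laws of $\Pi_T$ given $a_{M+1}=1$ and given $a_{M+1}=-1$ are within total variation distance $2\delta_M$. This holds for every value of the other chains. It therefore also holds when they are drawn independently with prescribed ends.

Now change the prescribed ends from $1$ to $-1$, one chain at a time. There are at most $2^B$ chains, so the laws of $\Pi_T$ given $\sigma=1$ and given $\sigma=-1$ are within distance $0.02$. This proves the lemma.
\end{proof}

We now construct the convex problem. Choose unit vectors $v_{S,a}\in\R^{d_0}$, one for each admissible $S$ and each $a\in[A]$, such that
\begin{equation}\label{eq:code}
|v_{S,a}^Tv_{S',a'}|\le\frac1{128M}\qquad\text{whenever }(S,a)\ne(S',a').
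\end{equation}
Normalized random sign vectors and Hoeffding's inequality show that $d_0=O(M^2(B+\ln A))$ suffices. These vectors are fixed and public.

A \emph{path} is a tuple $(S,a_0,\dots,a_{M+1})$ with $S$ admissible, $a_0=1$, $a_1,\dots,a_M\in[A]$ and $a_{M+1}\in\{-1,1\}$. Its \emph{code} is the vector
\[
\big(\mathbf 1_S,\;v_{S,a_1},\dots,v_{S,a_M},\;a_{M+1}\big)\in\R^B\times(\R^{d_0})^M\times\R ,
\]
where $\mathbf 1_S$ is the indicator vector of $S$. Node $i$ \emph{accepts} the path if $a_{n+1}=\varphi_{S,n}(a_n)$ for every $n$ with $i(S,n)=i$. Let $\mathcal K_i$ be the convex hull of the codes of the paths that $i$ accepts. This polytope depends only on the tables of node $i$, and it contains the code of every true path.

Define the constants
\begin{equation}\label{eq:const}
\gamma=\frac1{32B^2},\quad \theta_j=(2j-1)\gamma,\quad \beta=\frac{\gamma^2}{16(1+2\gamma\sqrt M)^2},\quad \nu=\frac{\beta\gamma}{32},\quad R=\sqrt{\frac{\nu B}{8\mu}} .
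\end{equation}
The variable is $w=(u_1,\dots,u_{4B},x)$, where $x\in\R$ and each $u_j=(z_j,y_j,t_j)$ lies in the space of codes. With $e_i$ the $i$-th coordinate vector of $\R^B$ and $\mathbf 1$ the vector of ones, let
\begin{equation}\label{eq:Fi}
\begin{aligned}
F_i(w)=\frac\mu2\|w\|^2&+\sum_{j=1}^{4B}\Big[\frac12\dist^2(u_j,\mathcal K_i)-\beta\,(e_i-\theta_j\mathbf 1)^Tz_j\Big]\\
&+\min_{|s|\le1}\Big[\frac\nu2\sum_{j=1}^{4B}\Big(t_j-\frac s8\Big)^2+\frac12(x-Rs)^2\Big].
\end{aligned}
\end{equation}
Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. The last term is such a function, for a segment, evaluated at $(\sqrt\nu\,t_1,\dots,\sqrt\nu\,t_{4B},x)$. Hence $F_i$ is $\mu$-strongly convex and its gradient is $(2+\mu)$-Lipschitz.

Each part of \eqref{eq:Fi} has its own role in a weighted average $\sum_i\lambda_iF_i$. The linear term pushes $z_j$ toward the indicator of the set of nodes whose weight exceeds $\theta_j$. The distance terms then force $u_j$ to follow the true path of that set, so that $t_j$ is close to $\sigma$. The last term magnifies this sign into a displacement of $x$ of order $\mu^{-1/2}$. The bound on $s$ makes that displacement the same for all admissible weights.

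\begin{lemma}\label{lem:min}
Suppose that every true path ends in $\sigma$ and that $\mu M\le\nu/3$. Then, for every admissible $\lambda$, the minimizer $w_\lambda=(u_1,\dots,u_{4B},x)$ satisfies
\[
x=\frac{\sigma R}{1+\mu},\qquad\sum_{j=1}^{4B}\|u_j\|^2\le8BM .
\]
\end{lemma}

\begin{proof}
Let $s$ attain the minimum in \eqref{eq:Fi} at $w_\lambda$, and put $b_j=\lambda-\theta_j\mathbf 1$. Since $B\theta_j\le1/4$, we have $\|b_j\|^2=\|\lambda\|^2-2\theta_j+B\theta_j^2\le1$. The pair $(w_\lambda,s)$ is a joint minimizer, so $u_j$ minimizes
\[
G_j(u)=\frac\mu2\|u\|^2+\frac12\sum_i\lambda_i\dist^2(u,\mathcal K_i)-\beta\,b_j^Tz+\frac\nu2\Big(t-\frac s8\Big)^2,\qquad u=(z,y,t).
\]

\emph{Step 1: the norms.} Let $(\bar z,\bar y,\bar t)$ be the $\lambda$-average of the projections of $u_j$ onto the sets $\mathcal K_i$. It is a convex combination of codes. The equation $\nabla G_j(u_j)=0$ reads
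\[
(1+\mu)z_j=\bar z+\beta b_j,\qquad(1+\mu)y_j=\bar y,\qquad(1+\mu+\nu)t_j=\bar t+\nu s/8 .
\]
Hence $|t_j|\le1$. Since $M\ge B^2$ and $B\ge3$, we also get $\|u_j\|^2\le(\sqrt B+1)^2+M+1\le2M$. This proves the second claim.

\emph{Step 2: most thresholds select a set.} Call $j$ \emph{good} if no weight $\lambda_i$ lies in the open interval $(\theta_j-\gamma,\theta_j+\gamma)$. These intervals are disjoint, so at least $3B$ indices are good. Fix a good $j$, write $u_j=(z,y,t)$ with $y=(y_1,\dots,y_M)$, and let
\[
S=\{i:\lambda_i\ge\theta_j+\gamma\}.
\]
Since $\theta_j+\gamma\le8B\gamma=1/(4B)$, the set $S$ is admissible. Moreover, $\lambda_i\ge2\gamma$ for $i\in S$, and $b_j^T(\mathbf 1_S-\mathbf 1_{S'})\ge\gamma$ for every $S'\ne S$.

Let $u^i=(z^i,y^i,t^i)$ be the projection of $u_j$ onto $\mathcal K_i$, and put
\[
D^2=\sum_{i\in S}\|u_j-u^i\|^2,\qquad E=\beta\,b_j^T(\mathbf 1_S-z)+\gamma D^2 .
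\]
The code $c$ of the true path of $S$ lies in every $\mathcal K_i$ and has $\|c\|^2\le2M$. The inequality $G_j(u_j)\le G_j(c)$ therefore gives
\begin{equation}\label{eq:Eup}
E\le\mu M+\frac\nu2\Big(\frac98\Big)^2\le\nu .
\end{equation}

\emph{Step 3: the chain carries the sign.} Write each $u^i$ as the expected code of a random path accepted by $i$. Let $a_0^\star,\dots,a_{M+1}^\star$ be the true path of $S$, and let $i_n=i(S,n)$. Let $\alpha^i_n$ be the probability that the random path of node $i$ has the set $S$ and has $a_n=a_n^\star$. By the definition of acceptance,
\[
\alpha_{n+1}^{i_n}\ge\alpha_n^{i_n}\qquad(0\le n\le M).
\]
By \eqref{eq:code}, $|v_{S,a_n^\star}^Ty^i_n-\alpha_n^i|\le1/(128M)$ for $1\le n\le M$. Hence
\[
\alpha_n^{i_n}\ge\alpha_n^{i_{n-1}}-\frac1{64M}-\|y_n^{i_n}-y_n\|-\|y_n^{i_{n-1}}-y_n\|\qquad(1\le n\le M).
\]
The $2M$ norms here correspond to distinct pairs of a node of $S$ and an index $n$. By the Cauchy--Schwarz inequality their sum is at most $\sqrt{2M}\,D$. With $\alpha=\alpha_0^{i_0}$, we obtain $\alpha_{M+1}^{i_M}\ge\alpha-\frac1{64}-\sqrt{2M}\,D$. Also, $\sigma t\ge\sigma t^{i_M}-D\ge2\alpha_{M+1}^{i_M}-1-D$. Together these give
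\begin{equation}\label{eq:chain}
2(1-\alpha)\ge\frac{31}{32}-\sigma t-4\sqrt M\,D .
\end{equation}
The random path of $i_0$ has a set other than $S$ with probability $1-\alpha$, so
\[
b_j^T(\mathbf 1_S-z)\ge b_j^T(\mathbf 1_S-z^{i_0})-D\ge\gamma(1-\alpha)-D.
\]
We insert \eqref{eq:chain}, minimize over $D$ and use \eqref{eq:const}:
\begin{align*}
E&\ge\frac{\beta\gamma}2\Big(\frac{31}{32}-\sigma t\Big)-\beta(1+2\gamma\sqrt M)D+\gamma D^2\\
&\ge\frac{\beta\gamma}2\Big(\frac{31}{32}-\sigma t\Big)-\frac{\beta^2(1+2\gamma\sqrt M)^2}{4\gamma}
=16\nu\Big(\frac{15}{16}-\sigma t\Big).
\end{align*}
By \eqref{eq:Eup}, $\sigma t_j\ge7/8$ for every good $j$. The other indices have $|t_j|\le1$, so $\sum_j\sigma t_j\ge13B/8$.

\emph{Step 4: the last coordinate.} For fixed $s$, the optimal $x$ is $Rs/(1+\mu)$. Hence $\sigma s$ minimizes, over $\xi\in[-1,1]$, the function
\[
\frac{\mu R^2\xi^2}{2(1+\mu)}+\frac\nu2\sum_j\Big(\sigma t_j-\frac\xi8\Big)^2 .
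\]
On this interval its derivative is at most
\[
\mu R^2-\frac\nu8\Big(\frac{13B}8-\frac B2\Big)=\frac{\nu B}8-\frac{9\nu B}{64}<0.
\]
Thus $s=\sigma$, which proves the first claim.
\end{proof}

Combining Lemmas \ref{lem:chase} and \ref{lem:min} gives a lower bound for every blocking schedule.

\begin{theorem}\label{thm:general}
Let $N\ge B$ and $\chi=B^2\sqrt N\,(B^{3/2}+\sqrt N)$. Suppose that
\[
\rho:=\frac{\sqrt\kappa}{2^{18}\chi}\ge1,\qquad d\ge CB^4N^3\big(B+\log(NTP)\big).
\]
Then there are $\Delta>0$ and a distribution of problems on $\R^d$, all satisfying Assumptions A with condition number $\kappa$, with the following properties.
\begin{enumerate}
\item[$(a)$] The minimizers $w_\lambda$, for admissible $\lambda$, are within $\Delta$ of one another and have norm at most $\sqrt\kappa\,\Delta$.
\item[$(b)$] For every $N$-blocking schedule of length $T$ and every method with $P$-bit replies, with probability at least $0.49$,
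\[
\|\hat w-w_\lambda\|>\rho\Delta\qquad\text{for all admissible }\lambda .
\]
In particular, $\|\hat w-w^\star\|>\rho\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the functions \eqref{eq:Fi} with the random tables defined above, and set $L=3$, $\mu=3/\kappa$ and $\Delta=6\sqrt{BM}$. The dimension is $4B(B+Md_0+1)+1$, which is at most $d$ by \eqref{eq:A}. Any further coordinates enter only through the term $\frac\mu2\|w\|^2$. From \eqref{eq:const},
\[
\sqrt{M/\nu}=2^8B\sqrt M\,(16B^2+\sqrt M)\le2^{12}\chi .
\]
Since $\kappa\ge2^{36}\chi^2$, we have $\mu M\le\nu/3$. So A.1 holds and Lemma \ref{lem:min} applies. Every admissible $w_\lambda$ is therefore within $\sqrt{8BM}<\Delta/2$ of the point
\[
w^\circ=\big(0,\dots,0,\,\sigma R/(1+\mu)\big),
\]
and has the same coordinate $x$. This gives A.2. As $R^2/\Delta^2=\nu\kappa/(864M)$, it also gives $(a)$, and
\[
\frac R{1+\mu}\ge\frac R2=\Delta\sqrt{\frac{\nu\kappa}{3456M}}>\rho\Delta .
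\]
Each $F_i$ depends only on the tables of node $i$. The sign of the coordinate $\hat x$ of the output is thus a guess of $\sigma$ to which Lemma \ref{lem:chase} applies. With probability at least $0.49$ we have $\sigma\hat x\le0$, and then $\|\hat w-w_\lambda\|\ge R/(1+\mu)$ for all admissible $\lambda$.
\end{proof}

We now apply this result to the two schedules of Section \ref{sec:faults}. The first application is our main theorem.

\begin{theorem}\label{thm:worst}
Let $1\le q\le\ell\le B-2$, $\kappa\ge CB^{12}$ and $d\ge CB^{16}(B+\log P)$. There are a schedule of length $T>Q/2$ with $q$ nodes down at each iteration, and a distribution of problems satisfying Assumptions A with $\|w^\star\|\le\sqrt\kappa\,\Delta$, such that every method with $P$-bit replies has, with probability at least $0.49$,
\[
\|\hat w-w_\lambda\|>\frac{\sqrt\kappa}{2^{22}B^6}\,\Delta\qquad\text{for all admissible }\lambda.
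\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:general} to the schedule of Lemma \ref{lem:worst}. Here $N=8B^4$, $\chi\le16B^6$ and $T\le2^B$.
\end{proof}

Theorems \ref{thm:cover} and \ref{thm:worst} determine the complexity up to polynomial factors. Assume the hypotheses of Theorem \ref{thm:worst}, replies long enough to hold a rounded gradient, and a starting point within $\sqrt\kappa\,\Delta$ of $w^\star$. Then, for every $\rho$ between $2$ and $\sqrt\kappa/(2^{22}B^6)$, the number of iterations needed to guarantee the radius $\rho\Delta$ with probability $2/3$ lies between
\[
Q/2\qquad\text{and}\qquad O(QB^2\kappa\log\kappa).
\]
Allowing the method to disregard many more nodes than can fail does not remove the difficulty, because $Q\ge(B/\ell)^q$.

\begin{theorem}\label{thm:random}
Let $p\in(0,1/2)$, $pB\ge16$, $\ell=\lfloor B/2\rfloor$, $\kappa\ge CB^8$ and $d\ge CB^7(B+\log P)$. There is a distribution of problems satisfying Assumptions A with $\|w^\star\|\le\sqrt\kappa\,\Delta$ for which the following holds. If the faults are generated by \eqref{eq:outage}, independently of the problem, then after $2^{\lfloor pB/16\rfloor}$ iterations every method with $P$-bit replies has, with probability at least $0.48$,
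\[
\|\hat w-w_\lambda\|>\frac{\sqrt\kappa}{2^{19}B^4}\,\Delta\qquad\text{for all admissible }\lambda.
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:general} with $N=B$, so that $\chi\le2B^4$. Its distribution does not depend on the schedule, and we may therefore condition on the schedule. By Lemma \ref{lem:random}, the probability is at least $0.49(1-4^{-B})\ge0.48$.
\end{proof}

The functions in these theorems may be taken infinitely differentiable. Indeed, convolution with a smooth probability density supported in a ball of radius $\eta$ preserves A.1 and moves every $w_\lambda$ by at most $\kappa\eta$, and the estimates in the proof of Theorem \ref{thm:general} have room to spare. In the setting of Theorem \ref{thm:random}, the objective is then as regular as in \cite{BT}, the batch gradients are unbiased, and, when $pB$ is large, consecutive batches share at least $(1-4p)B$ nodes with high probability. What is missing is independence across iterations.

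The next result applies to any large number of nodes, and it relates accuracy to time.

\begin{corollary}\label{cor:trade}
Let $0<p\le1/8$, $q=\ell=\lfloor pB\rfloor$ and $\rho\ge1$, and put
\[
b=\min\Big\{B,\ \Big\lfloor\big(2^{-19}\sqrt\kappa/\rho\big)^{1/4}\Big\rfloor\Big\}.
\]
Suppose that $pb\ge64$ and $d\ge Cb^7(b+\log(BP))$. Consider a method with $P$-bit replies that guarantees $\|\hat w-w^\star\|\le\rho\Delta$ with probability $2/3$, for all problems satisfying Assumptions A with $\|w^\star\|\le\sqrt\kappa\,\Delta$ and all schedules with at most $q$ nodes down at each iteration. Then the method uses more than $2^{\lfloor pb/64\rfloor}$ iterations.
\end{corollary}

\begin{proof}
Divide the nodes into $b$ groups, each of size between $B/(2b)$ and $2B/b$. Let the nodes of a group hold the same function and fail together, so that a group acts as one node with $BP$-bit replies. Lemma \ref{lem:random}, for $b$ nodes and the rate $p/4$, yields a $b$-blocking schedule of length $2^{\lfloor pb/64\rfloor}$ in which at most $pb/2$ groups are down at each iteration. Hence at most $q$ nodes are down.

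If $S$ omits at most $B/8$ nodes, then fewer than $b/2$ groups lose more than half of their members. Every other group has weight at least $1/(4b)$ in $F^S$. So $F^S$ is an admissible weighted average of the $b$ group functions, for the parameter $\lfloor b/2\rfloor$. Now apply Theorem \ref{thm:general} to the groups, with $N=b$ and $\chi\le2b^4$. Part $(a)$ gives A.2 for the original nodes, and part $(b)$ shows that the method fails with probability at least $0.49$.
\end{proof}

Fix $p$ and let $\kappa$ grow. For $\rho=\sqrt\kappa/\ln^5\kappa$ and $B\ge\ln^{5/4}\kappa$, the corollary requires $\exp(\Omega(\ln^{5/4}\kappa))$ iterations. Taking $B=\lceil\ln^{5/4}\kappa\rceil$ and $d=\lceil\kappa\rceil$ rules out every method whose number of iterations and reply length are polynomial in $\kappa$, $B$ and $d$. Among such methods, the radius in Theorem \ref{thm:gd} is optimal up to a factor $O(\ln^5\kappa)$.

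The gap also appears in function values. Add to the problem of Theorem \ref{thm:general} one node that never replies and holds $\frac L2\|w-w^\circ\|^2$. Adding this term cannot move a minimizer farther from $w^\circ$. Thus all admissible $w_S$ remain within $\Delta/2$ of $w^\circ$, and $F(w_S)-F(w^\star)\le L\Delta^2/2$. The full objective is now $L/(B+1)$-strongly convex, and $\|\hat w-w^\star\|\ge\rho\Delta/2$ with probability at least $0.49$. On that event,
\[
F(\hat w)-F(w^\star)\ge\frac{\rho^2}{4(B+1)}\cdot\frac{L\Delta^2}2 .
\]

\subsection{Lower Bounds: Least-Squares Case}

We finally show that minimizing the objective of some large set of nodes is already hard for quadratic functions. In a \emph{deterministic gradient method}, the master chooses one point for each node at each iteration, as a function of the earlier replies. Each node that is not down returns its exact function value and gradient at its point. In this subsection we neither impose A.2 nor bound the dimension.

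\begin{theorem}\label{thm:ls}
Consider an $N$-blocking schedule of length $T$ with $N\ge B$, and let $\kappa\ge10^6N^2B^3$. For every deterministic gradient method there are, in a sufficiently large dimension, ridge regression objectives $F_i$ satisfying A.1 such that
\[
\|\hat w-w_S\|\ge0.9\,\|w_S\|>0\qquad\text{for every admissible set }S.
\]
In particular, if $\kappa\ge CB^{11}$, this holds for a schedule of length $T>Q/2$ with $q$ nodes down at each iteration.
\end{theorem}

\begin{proof}
We first work in $\ell_2$. The coordinates $x_{n,\omega}$ are indexed by an integer $n\in[B-\ell,B]$ and a finite word $\omega$ whose letters are nodes. With $\mu=5/\kappa$, let
\[
f_i(x)=\frac\mu2\|x\|^2+\frac12\sum_n\Big[(x_{n,\emptyset}-1)^2+\sum_\omega\Big(x_{n,\omega i}-\frac{x_{n,\omega}}{\sqrt n}\Big)^2\Big].
\]
Since $n\ge2$, the Hessian of $f_i$ lies between $\mu I$ and $5I$.

Let $\mathcal W_k$ be the set of words $i_1\cdots i_r$ for which there are iterations $k_1<\dots<k_r\le k$ with $i_j\in\J_{k_j}$ for all $j$. This set contains the empty word and is closed under taking prefixes. If $x$ is supported on $\mathcal W_{k-1}$ and $i\in\J_k$, then $\nabla f_i(x)$ is supported on $\mathcal W_k$.

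\emph{The minimizers.} Fix an admissible $S$, and let $m=|S|$. For each $n$, choose $h>0$ with
\[
\mu=\frac hm-\frac h{n(1+h)},
\]
and put $g=m\mu/h$. Then $m/n=(1-g)(1+h)$ and $0<g<1$. Define
\[
x_{n,\omega}=\frac1{1+h/m}\Big(\frac1{\sqrt n\,(1+h)}\Big)^{|\omega|}\quad\text{if all letters of $\omega$ are in $S$},\qquad x_{n,\omega}=0\quad\text{otherwise}.
\]
Direct substitution shows that $\sum_{i\in S}\nabla f_i(x)=0$. In component $n$, the words of length $r$ have total squared mass $(1+h/m)^{-2}\zeta^r$, where $\zeta=(1-g)/(1+h)<1$. So $x\in\ell_2$, and $x$ is the minimizer $x_S$.

If $n\ne m$, then $\max\{g,h\}\ge|1-m/n|\ge1/B$. Hence $\zeta\le B/(B+1)$, and the component has squared norm at most $B+1$. Together these components contribute at most $B^2-1$.

If $n=m$, then $h^2/(1+h)=m\mu\le1/2$, so $h\le1$ and $h\le\sqrt{2B\mu}$. Moreover $1-\zeta=1-(1+h)^{-2}\le2h$. It follows that
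\begin{equation}\label{eq:mass}
\|x_S\|^2\ge\frac1{8\sqrt{2B\mu}} .
\end{equation}

\emph{The reachable mass.} Draw an infinite word with independent uniform letters from $S$, and let $Y$ be the length of its longest prefix in $\mathcal W_T$. The squared mass of component $m$ on $\mathcal W_T$ is at most $\sum_{r\ge0}\Pr(Y\ge r)=1+\E Y$.

To bound $\E Y$, move a marker along the word from position $0$, once for each block of $S$. For a single iteration, advance it by one position. For a block throughout which $i\in S$ is down, advance it to the next occurrence of $i$. By induction, the longest prefix reachable at the end of a block does not pass the marker. Each move has expected length at most $B$, so $\E Y\le NB$.

The squared mass of $x_S$ on $\mathcal W_T$ is therefore at most $B^2+NB\le2NB$. By \eqref{eq:mass}, this is at most a fraction $16NB\sqrt{10B/\kappa}<0.06$ of $\|x_S\|^2$. Now restrict the functions to the words of length at most $r$. As $r\to\infty$, the restricted minimizers converge to $x_S$, by strong convexity. Fix $r$ so large that, for each of the finitely many $S$, every vector supported on $\mathcal W_T$ has relative error at least $0.9$.

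\emph{Hiding the coordinates.} We finish with the usual resisting oracle \cite{NY}. For a matrix $U$ with orthonormal columns, let
\[
F_i(w)=f_i(U^Tw)+\tfrac\mu2\|w-UU^Tw\|^2.
\]
This is a ridge regression objective satisfying A.1, and $w_S=Ux_S$. Choose the columns indexed by $\mathcal W_0$ at the start. Choose those indexed by $\mathcal W_k\setminus\mathcal W_{k-1}$ after the requests of iteration $k$, orthogonal to all requests so far. Choose the remaining columns at the end, orthogonal to all requests and to $\hat w$. This is possible in a sufficiently large dimension.

For a request $w$ at iteration $k$, the vector $U^Tw$ is supported on $\mathcal W_{k-1}$. The reply therefore involves only columns that have already been chosen, and the construction is consistent. Finally, $U^T\hat w$ is supported on $\mathcal W_T$, so
\[
\|\hat w-w_S\|\ge\|U^T\hat w-x_S\|\ge0.9\|w_S\|.
\]
The last statement of the theorem follows from Lemma \ref{lem:worst}.
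\end{proof}

\section{Final Remarks}
\label{sec:final}

Faults that are independent across iterations are cheap, and so are faults that are permanent. We have shown that a mixture of outages of many lengths can be exponentially expensive, even when only a small fraction of the nodes is down at any time. If the data cannot be moved, a large overlap between consecutive batches is not enough for any efficient method to guarantee an accuracy close to the one that the data support. In the worst case, and up to a polylogarithmic factor, such a method does no better than gradient descent that ignores the missing nodes. A stronger guarantee requires an assumption on the duration of the outages, more structure in the objective, or the redistribution or replication of data, as proposed in \cite{BT,Tan,Kar}.

Two questions remain open. Theorem \ref{thm:ls} shows that ridge regression is exponentially hard in one sense, but it does not show that the radius $\sqrt\kappa\,\Delta$ is a barrier for least squares, and we have no lower bound specific to logistic regression. It would also be of interest to find the true trade-off in Corollary \ref{cor:trade}, where the exponent $1/4$ comes from our construction.

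\end{document}
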